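# Independence Gives Nearly Smallest Monotone Arguments on Every Instance of a Fixed Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Argument networks compute arguments by case analysis and independence, as Bayesian networks compute probabilities. But logic has two laws that arithmetic lacks, idempotence and absorption, and these might permit much smaller arguments. I show that they save at most a polylogarithmic factor, provided that the shape of the network is fixed, each possible table row has its own assumption, and negation is not used. In database terms, the result concerns the lineage of a fixed union of conjunctive queries over $k$ variables, and it holds on every database. Any monotone circuit with $s$ gates for the lineage, even one with arbitrary nondecreasing real gates of fan-in two, can be converted in a nearly linear number of steps into an independence-based circuit of size $O(s\log^k s)$. The same size bound holds for $\wedge/\vee$ circuits with feedback. A negation-free sentence of size $s$ has an independence-based counterpart of size $O(s\log^{2k}s)$. A greedy algorithm meets these bounds in polynomial time. I give applications to truth maintenance, diagnosis, and numerical calculi.

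## 1 INTRODUCTION

Darwiche [1993] showed that the argument for a sentence can be computed in the way one computes a probability: split into cases, and treat independent parts separately. He also pointed out that conjunction, unlike addition, is idempotent. His algorithm does not exploit this. A cleverer method could use an assumption many times, or generate irrelevant products and let $a\vee(a\wedge b)\equiv a$ absorb them. How much is lost by imitating probability calculus?

I show that little is lost when the network has a fixed shape and each possible table row has its own assumption. For every such network, however sparse or irregular its tables, case analysis and independence come within a polylogarithmic factor of the best monotone circuit. The one extra freedom needed is to decompose different parts of the tables in different ways.

The closest earlier results are of two kinds. The first kind restricts the circuits. Bounds are known for monotone arithmetic circuits [Komarath *et al.*, 2020], for $(\min,+)$ circuits [Fan *et al.*, 2024], and for factorised representations [Olteanu and Závodný, 2015; Berkholz and Vinall-Smeeth, 2025]. Makhija and Gatterbauer [2024] minimize factorizations instance by instance. The second kind allows all monotone circuits but treats specially chosen instances, such as complete graphs [Razborov, 1985; Alon and Boppana, 1987] and lifted constraint problems [Garg *et al.*, 2018; Lovett *et al.*, 2022]. The theorem proved here covers all monotone circuits and all instances together.

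Section 2 describes the networks and circuits. Section 3 defines independence-based arguments and shows how to find small ones. Section 4 states the main theorem and explains its restrictions. Section 5 gives three applications. Complete proofs are in the appendix.

## 2 NETWORKS OF FIXED SHAPE

A network will be specified by a shape, which stays fixed, and an instance, which may be arbitrarily large.

**Definition 1** *An atom is an expression $R(u_1,\ldots,u_r)$, where $R$ is a table name of arity $r\ge1$ and the $u_i$ are distinct variables. A shape $\delta$ is a disjunction of nonempty conjunctions of atoms over variables $v_1,\ldots,v_k$. It is unshared if no conjunction mentions a table twice. An instance $D$ is a finite set of rows $R(d_1,\ldots,d_r)$, where the $d_i$ are called states.*

A *match* of a conjunction in a set of rows $A$ is a map from its variables to states that sends every atom into $A$. The set $A$ is *matched* if some conjunction of $\delta$ has a match in it. The symbols $\mathrm{st}(f)$ and $\mathrm{st}(A)$ denote the states occurring in a row $f$ and in a set $A$.

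Throughout, the constants in $O$ and $\Omega$ depend only on $\delta$. They may be very large, and I do not estimate them.

### 2.1 Arguments

A shape and an instance define an argument network in the sense of [Darwiche, 1993]. Each variable becomes a block of unconstrained root propositions that encodes a state in binary. Each atom $R(\bar u)$ becomes a leaf $e$ whose parents are the blocks of $\bar u$. At parent state $\bar d$, the table entry for $e$ is **false**. The entry for $\neg e$ is a primitive assumption $a_f$ if the row $f=R(\bar d)$ belongs to $D$, and **true** otherwise. Thus a row outside $D$ is excluded outright, and a row in $D$ is excluded when its assumption holds.

Let $\Delta$ be the corresponding database, and read $\delta$ as an observation about the leaves. The argument $\Delta(\neg\delta)$ is the weakest sentence about assumptions that, with $\Delta$, refutes $\delta$. Writing $z_f$ for $\neg a_f$, its negation is

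$$\Lambda_D\;=\;\bigvee_{q\text{ in }\delta}\ \ \bigvee_{x\text{ a match of }q\text{ in }D}\ \ \bigwedge_{e\text{ in }q} z_{x(e)} .$$

This is also the lineage of the query $\delta$ on the database $D$. Exchanging $\wedge$ and $\vee$ turns a circuit for $\Delta(\neg\delta)$ into one for $\Lambda_D$, so I work with $\Lambda_D$.

The prime implicants of $\Lambda_D$ are the *kernel diagnoses* of the observation. I identify them with the minimal matched subsets of $D$. Each has at most $k$ states.

### 2.2 Circuits

**Definition 2** *A monotone circuit is an acyclic network of real-valued gates, with an output gate and a threshold $\theta$. On a set $A\subseteq D$, an input gate for row $f$ has value $1$ if $f\in A$ and $0$ otherwise. Every other gate is a nondecreasing function of at most two earlier gates. The circuit accepts $A$ if its output is at least $\theta$. It is sound if it accepts only matched sets, and it computes $\Lambda_D$ if it accepts exactly the matched sets.*

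The size of a circuit is its number of gates, and $g(A)$ is the value of gate $g$ on $A$. An *$\wedge/\vee$ circuit* uses only $\wedge$, $\vee$ and the constants $0,1$, with $\theta=1$. A *sentence* is an $\wedge/\vee$ circuit that is a tree, in which several inputs may read the same row.

**Definition 3** *A feedback circuit is an $\wedge/\vee$ circuit that may have cycles. Its $\wedge$ and $\vee$ gates either all start at $0$ or all start at $1$, and are updated simultaneously until no value changes.*

## 3 INDEPENDENCE

Once the variables shared by two groups of atoms are fixed, the groups are independent, and their arguments can be computed separately. A plan says in which order to fix variables.

**Definition 4** *A plan consists of a conjunction of $\delta$, possibly with some variables identified, and a rooted forest on its variables in which the variables of each atom lie on one path from a root. The branch of $v$ consists of $v$ and its ancestors. The cluster of $v$ consists of $v$ and those ancestors that share an atom with $v$ or with a descendant of $v$.*

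**Definition 5** *A family $\mathcal S$ of sets of states covers a set of rows $A$ by clusters if some plan has a match in $A$ that maps every cluster onto a member of $\mathcal S$. A cluster cover is a family that covers every kernel diagnosis in this way, and $\tau(D)$ is the least size of one. Branch covers, and their least size $\beta(D)$, are defined likewise with branches.*

### 3.1 Arguments from covers

A cover lists the cases worth considering. Fix a plan, attach each atom to its deepest variable, and let $X(v)$ stand either for clusters throughout or for branches throughout. For an assignment $\alpha$ to $X(v)\setminus\{v\}$, define

$$\Lambda(v,\alpha)=\bigvee_{\alpha'}\Big(\bigwedge_{e\text{ attached to }v}z_{\alpha'(e)}\ \wedge\bigwedge_{c\text{ child of }v}\Lambda\big(c,\alpha'|_{X(c)\setminus\{c\}}\big)\Big).$$

Here $\alpha'$ ranges over the extensions of $\alpha$ to $X(v)$ whose set of values belongs to $\mathcal S$, and $z_f$ is **false** when $f\notin D$. Conjoin these expressions over the roots of the plan, and disjoin over all plans. I call the result the *independence-based circuit* of $\mathcal S$.

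**Theorem 1** *If $\mathcal S$ is a cluster cover or a branch cover, its independence-based circuit computes $\Lambda_D$, has size $O(|\mathcal S|+1)$, and can be built in time nearly linear in $|\mathcal S|+|D|$. For a branch cover it is a sentence. For an unshared shape it is decomposable: the inputs of a conjunction never mention a common row.*

The recursion is the standard one of recursive conditioning and AND/OR search, with and without caching [Darwiche, 2001b; Dechter and Mateescu, 2007]. The use of several decompositions on one instance follows [Marx, 2013; Abo Khamis *et al.*, 2017].

**Example 1** Let $\delta$ be $R_1(v_1,v_2)\wedge R_2(v_2,v_3)\wedge R_3(v_3,v_4)\wedge R_4(v_4,v_1)$. Build $D$ from two parts with full tables, using separate states for each part and variable. In the first part, $v_1$ and $v_3$ have one state each, while $v_2$ and $v_4$ have $n$ each. In the second, the roles are exchanged. The cluster of a leaf of the forest contains two opposite variables, so any single plan needs $n^2$ sets. Two plans need only $O(n)$: one fixes $v_1,v_3$ first and the other fixes $v_2,v_4$ first.

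### 3.2 Finding covers

Start with the empty family and inspect the kernel diagnoses in any order. Whenever a diagnosis $A$ is not yet covered, add all subsets of $\mathrm{st}(A)$.

**Theorem 2** *For a fixed shape, this procedure runs in polynomial time. It returns a cluster cover of size at most $2^k\tau(D)$ or, when run with branches, a branch cover of size at most $2^k\beta(D)$.*

## 4 SMALLEST ARGUMENTS

The main theorem says that a small cover can be extracted from any small monotone computation.

**Theorem 3** *Fix a shape with $k$ variables. Let $D$ be any instance and let $s\ge2$.*

1. *For every sound monotone circuit of size at most $s$, some family of $O(s\log^k s)$ sets covers by clusters all the kernel diagnoses that the circuit accepts. The family can be computed from the circuit in $s\log^{O(1)}s$ steps, counting a gate evaluation or a comparison as one step.*
2. *The same size bound holds for every sound feedback circuit of size at most $s$.*
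3. *For every sound sentence of size at most $s$, some family of $O(s\log^{2k}s)$ sets covers by branches all the kernel diagnoses that the sentence accepts.*

**Corollary 1** *Fix a shape, and let $D$ be any instance with $\tau=\tau(D)\ge2$ and $\beta=\beta(D)\ge2$.*

1. *The smallest monotone circuit, $\wedge/\vee$ circuit, and feedback circuit for $\Lambda_D$ all have size $\Omega(\tau/\log^k\tau)$ and $O(\tau)$.*
2. *The smallest sentence for $\Lambda_D$ has size $\Omega(\beta/\log^{2k}\beta)$ and $O(\beta)$.*

*Independence-based circuits meeting both upper bounds can be built from $D$ in polynomial time.*

**Example 2** Let $G$ be any graph with $N\ge2$ cliques of size $k$. Orient its edges along a vertex order, take them as the rows, and let $\delta=\bigwedge_{i<j}R(v_i,v_j)$. Every plan has a cluster containing all variables, so $\tau\ge N$. Deciding whether a subgraph of $G$ has a $k$-clique therefore takes $\Omega(N/\log^kN)$ monotone gates, and $O(N)$ suffice. For the complete graph and Boolean gates, this is the bound of Alon and Boppana [1987].

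The proof of Theorem 3 uses the approximation method of Razborov [1985], which Pudlák [1997] extended to real gates. Rejected inputs come from random colorings by a structure that is locally consistent but has no match. This idea underlies the lifting theorems of [Garg *et al.*, 2018; Lovett *et al.*, 2022; de Rezende and Vinyals, 2025]. The link between local consistency and decompositions is developed in [Atserias *et al.*, 2007; Greco and Scarcello, 2017].

The new step concerns the accepted inputs. They are not counted, and nothing is assumed about their distribution. Instead, the small sets of states met while approximating the gates are collected, and these sets are shown to cover each accepted diagnosis separately.

None of the three restrictions can simply be dropped.

**Example 3** *Negation.* With negation, triangles on $n$ vertices can be detected by Boolean circuits of size $O(n^{2.81})$ [Strassen, 1969], although $\tau\ge\binom n3$.

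*Rows without assumptions.* Take $R(v_1)\wedge S(v_1,v_2)\wedge T(v_2)$ with full tables and $n$ separate states per variable. Then $\tau\ge n^2$. If the rows of $S$ were always allowed, a sentence of size $O(n)$ would suffice.

*Growing shapes.* Give each of $k$ variables two states of its own, and put a full table on every pair. Then $\tau\ge2^k$. But the argument expresses the unsatisfiability of a 2-CNF, so reachability gives it an $\wedge/\vee$ circuit of size polynomial in $k$.

## 5 APPLICATIONS

This section applies Theorem 3 to truth maintenance, diagnosis, and numerical calculi. The shape is fixed, the instance is arbitrary, and $\tau=\tau(D)\ge2$.

### 5.1 Truth maintenance

An assumption-based truth maintenance system propagates labels through justifications, which are definite Horn clauses [de Kleer, 1986]. A designer may introduce any auxiliary nodes and any cycles. Say that a set of justifications *captures* the observation if it derives a designated node from exactly those sets of assumptions that are arguments for $\neg\delta$.

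**Corollary 2** *The least total length of a set of justifications that captures the observation is $\Omega(\tau/\log^k\tau)$ and $O(\tau)$.*

So no choice of auxiliary nodes does much better than the cases of a greedy cover.

### 5.2 Diagnosis

Decomposable negation normal form (DNNF) allows the best diagnoses to be extracted efficiently [Darwiche, 2001a]. For unshared shapes, insisting on this form costs little.

**Corollary 3** *Let the shape be unshared. The smallest DNNF for $\Lambda_D$ has size $\Omega(\tau/\log^k\tau)$ and $O(\tau)$. Any monotone circuit of size $s\ge2$ for $\Lambda_D$ can be compiled, in $s\log^{O(1)}s$ steps, into a DNNF of size $O(s\log^ks)$.*

### 5.3 Numerical calculi

Give every row a nonnegative weight, and consider three quantities:

- the largest product of weights in a match;
- the least sum of weights in a match;
- the sum $Z$, over all matches, of the product of weights.

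These are the forms taken by most probable explanations, ranks of disbelief, and probabilities of evidence. Circuits now read the weights as inputs and must work for all nonnegative weights.

**Corollary 4** *Let the shape be one unshared conjunction, with $c$ plans. With $O(\tau)$ gates, a $(\max,\times)$ circuit computes the first quantity, a $(\min,+)$ circuit computes the second, and a $(+,\times)$ circuit computes a value between $Z$ and $cZ$. Conversely, a circuit of nondecreasing gates of fan-in two that approximates any of the three within any finite factor has size $\Omega(\tau/\log^k\tau)$.*

For these shapes, therefore, every lower bound for DNNFs of the lineage or for $(\min,+)$ circuits holds for all monotone circuits, up to a polylogarithmic loss.

## CONCLUSION

I have shown that, for networks of fixed shape with one assumption per possible row, independence accounts for the size of the smallest monotone argument on every instance, up to a polylogarithmic factor. Clusters govern circuits and branches govern sentences. I do not know whether the logarithmic factors are necessary.

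## APPENDIX: PROOFS

### A.1 Theorems 1 and 2

**Proof of Theorem 1.** The atoms attached to $v$ have their variables in $X(v)$, and $X(c)\setminus\{c\}\subseteq X(v)$ for each child $c$. So the recursion is well defined.

Expand $\Lambda(v,\alpha)$ by distributivity. By induction from the leaves, there is exactly one product for each extension of $\alpha$ to the subtree of $v$ that maps $X(u)$ onto a member of $\mathcal S$ for all $u$ in that subtree. The product consists of the rows assigned to the atoms attached in the subtree. Hence a plan contributes one product for each of its matches in $D$ that maps every $X(u)$ onto a member of $\mathcal S$, and its other products are **false**. A match of a plan gives a match of the original conjunction, so the circuit is sound. It accepts every covered set, and so computes $\Lambda_D$.

There are $O(1)$ plans. Each has at most $k\cdot k^k|\mathcal S|$ pairs $(v,\alpha')$, and each pair needs $O(1)$ gates. The gates can be connected by sorting. With branches, $X(c)\setminus\{c\}=X(v)$, so every subexpression is used once. Finally, the inputs of a conjunction come from disjoint sets of atoms, and for an unshared shape these have different tables. ∎

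**Proof of Theorem 2.** There are polynomially many matches, and each test involves boundedly many rows and sets. Suppose $A$ is found uncovered. Every cover contains one of the sets newly added for $A$. Otherwise its members inside $\mathrm{st}(A)$ would all be in the current family, which would then cover $A$. No set is newly added twice, so the number of such steps is at most the size of an optimal cover. Each step adds at most $2^k$ sets. ∎

### A.2 Templates

A *template* is an unmatched set $B$ of rows over a finite nonempty set $\Gamma$ of *colors*. The next lemma turns a failure to cover into a template. It has a cluster version, in which a *move* may go from any set $U$ to any set $U'$, and a branch version, in which a move requires $U\subseteq U'$.

I use one outside result. Recall that in the guarded fragment of first-order logic, each block of quantifiers is relativized by an atom containing all variables free in its scope.

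**Finite controllability** [Bárány *et al.*, 2014]. *If a sentence of the guarded fragment has a model in which a given Boolean union of conjunctive queries is false, then it has a finite such model.*

**Lemma 1** *Let $A$ be a finite set of rows. Let $\mathcal B$ be a family of subsets of $\mathrm{st}(A)$ that contains $\emptyset$, is closed under subsets, and does not cover $A$. Then there are a template $(\Gamma,B)$ and, for each $U\in\mathcal B$, a nonempty set $F(U)$ of maps $U\to\Gamma$ such that:*

*(i) if $\rho\in F(U)$, $f\in A$ and $\mathrm{st}(f)\subseteq U$, then $\rho(f)\in B$;*

*(ii) for each move from $U$ to $U'$ in $\mathcal B$ and each $\rho\in F(U)$, some $\rho'\in F(U')$ agrees with $\rho$ on $U\cap U'$.*

**Proof.** Form the tree whose nodes are the sequences $(U_0,\ldots,U_n)$ in $\mathcal B$ with $U_0=\emptyset$, in which consecutive sets are distinct and form a move. A node $\nu$ ending in $U$ gets a map $\rho_\nu$ on $U$. This map agrees with the parent's map on their common states and gives distinct new colors to the other states. The new colors are *born* at $\nu$, and all values of $\rho_\nu$ are *present* at $\nu$. Every color is a copy of one state. A color present at $\nu$ is present along the whole path from its birthplace to $\nu$.

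Let $F^*(U)$ consist of the maps at nodes ending in $U$. Let $B^*$ consist of all rows $\rho_\nu(f)$ with $f\in A$ and $\mathrm{st}(f)\subseteq\operatorname{dom}\rho_\nu$. The sets $F^*(U)$ are nonempty, and (i) and (ii) hold.

I claim that $B^*$ is unmatched. Suppose a conjunction has a match $h$ in $B^*$, and identify the variables that receive the same color. Put $u$ above $v$ if $h(u)$ is born at a proper ancestor of the birthplace of $h(v)$. Order linearly the variables whose colors are born at the same node. This defines a forest. The colors of any atom are present together at some node, so their birthplaces lie on one path from the root. We therefore have a plan. Replacing each color by its state turns $h$ into a match $x$ in $A$.

Let $h(v)$ be born at a node $\nu$ ending in $U$. All colors of $X(v)$ are present at $\nu$:

- In the branch version, no color disappears along a path of the tree.
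- In the cluster version, let an ancestor $u$ of $v$ share an atom with $w$, where $w$ is $v$ or a descendant of $v$. Then $h(u)$ and $h(w)$ are present at some node $\nu'$. The birthplace of $h(u)$, the node $\nu$, the birthplace of $h(w)$, and $\nu'$ lie in this order on a path from the root. So $h(u)$ is present at $\nu$.

Thus $x(X(v))\subseteq U$, and so $x(X(v))\in\mathcal B$, for every $v$. This says that $\mathcal B$ covers $A$, a contradiction.

It remains to make the structure finite. Add a spare color so that the set of colors is nonempty. In the branch version the tree is already finite. In the cluster version, take a variable $y_d$ for each state $d$, and a new predicate $P_U$ for each nonempty $U\in\mathcal B$. Conjoin the guarded sentences

$$\exists \bar y_U\,P_U(\bar y_U),\qquad
\forall \bar y_U\,\big(P_U(\bar y_U)\supset\exists \bar y_{U'\setminus U}\,P_{U'}(\bar y_{U'})\big),$$

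$$\forall \bar y_U\,\big(P_U(\bar y_U)\supset R(y_{d_1},\ldots,y_{d_r})\big),$$

for all nonempty $U,U'\in\mathcal B$ and all rows $R(d_1,\ldots,d_r)\in A$ with states in $U$. The rows $B^*$, with $P_U=F^*(U)$, form a model in which the query $\delta$ is false. By finite controllability, there is a finite such model. Take $\Gamma$ to be its universe, $B$ its rows, and $F(U)$ its relation $P_U$. Let $F(\emptyset)$ consist of the empty map. ∎

Up to renaming states, there are finitely many pairs $(A,\mathcal B)$ with $|\mathrm{st}(A)|\le k$. For each version, fix one template for every such pair that meets the hypotheses of Lemma 1. This gives a finite list $\mathcal T$ of templates that depends only on $\delta$. The list is nonempty because $(\emptyset,\{\emptyset\})$ qualifies.

### A.3 Sunflowers

Fix a template $(\Gamma,B)$ with $b=|\Gamma|$, and a circuit with at most $s$ gates. Its input rows mention at most $ks$ states. A *term* is a map from at most $k$ of these states to $\Gamma$. There are at most $M=(ksb+1)^k$ terms. Let $p\ge2$ be the least integer such that

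$$k(s+1)^2M\,(1-b^{-k})^p<b^{-k},\tag{1}$$

and put $m=kpb^k$. Both $p$ and $m$ are $O(\log s)$.

A *sunflower* consists of $p$ terms that extend a common term $\kappa$, the *core*, and whose domains outside $\operatorname{dom}\kappa$ are nonempty and pairwise disjoint. A family of sets is *$n$-sparse* if, for every set $K$ and every $j\ge1$, at most $n^j$ members contain $K$ and have size $|K|+j$. The next lemma is the argument of Erdős and Rado [1960].

**Lemma 2** *If the domains of a set of terms do not form an $m$-sparse family, then the set contains a sunflower. One can be found in time polynomial in the number of terms in the set.*

**Proof.** Choose a violating pair $K,j$ with $j$ least. More than $m^j$ domains contain $K$ and have size $|K|+j$. Each state outside $K$ lies in at most $m^{j-1}$ of them. This is trivial for $j=1$ and follows from minimality otherwise.

Greedily pick such domains that are pairwise disjoint outside $K$. Each pick removes at most $km^{j-1}$ domains, so at least $m/k=pb^k$ are picked. Take one term on each. These terms have at most $b^k$ restrictions to $K$, so $p$ of them agree there. Only subsets of the given domains need be tried for $K$. ∎

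**Lemma 3** *For $n\ge1$, an $n$-sparse family has $O(n^k)$ unions of size at most $k$.*

**Proof.** Let $u_i$ count the unions of size $i$, with $u_0=1$. A nonempty union arises from a smaller union by adding one member. If the member adds $j$ states, there are at most $2^k$ choices for its intersection with the smaller union, and then at most $n^j$ choices for the member. Hence $u_i\le\sum_{j=1}^{i}2^kn^ju_{i-j}$. Induction gives $u_i\le(k2^kn)^i$. ∎

### A.4 Summaries

An *entry* is a pair $(\sigma,a)$ of a term and a real value. It *dominates* $(\sigma',a')$ if $\sigma\subseteq\sigma'$ and $a\ge a'$. Given a list of entries at every gate, define the *candidates* of a gate as follows.

- An input gate for $f$ has the candidate $(\emptyset,0)$. It also has $(\sigma,1)$ for each $\sigma$ with domain $\mathrm{st}(f)$ and $\sigma(f)\in B$.
- A gate $\varphi(g_1,g_2)$ has the candidate $(\sigma_1\cup\sigma_2,\varphi(a_1,a_2))$ whenever each $(\sigma_i,a_i)$ is listed at $g_i$ and $\sigma_1\cup\sigma_2$ is a term. Unary gates are treated likewise. A constant $a$ has the candidate $(\emptyset,a)$.

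The lists form a *summary* if every candidate of a gate is dominated by an entry of that gate, and every entry of the output has value below $\theta$.

A feedback circuit of size at most $s$ is stable after $s$ rounds, since all values move in one direction. Unroll it into an acyclic circuit with copies $g^0,\ldots,g^s$ of each gate $g$. Depending on the starting value, either $g^0\le\cdots\le g^s$ on all inputs or $g^0\ge\cdots\ge g^s$ on all inputs.

**Lemma 4** *A sound monotone circuit has a summary in which the domains listed at each gate form an $m$-sparse family. It can be computed in $s\log^{O(1)}s$ steps. An unrolled sound feedback circuit has a summary in which, for each $g$, the domains listed at $g^0,\ldots,g^s$ together form an $m$-sparse family.*

**Proof.** *Construction without feedback.* Process the gates in order. Start each list with the gate's candidates, always keeping only the largest value for each term. While the domains are not $m$-sparse, perform a *sunflower step*. Find a sunflower, choose a member whose value $a$ is least, and replace that entry by $(\kappa,a)$, where $\kappa$ is the core.

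Every candidate remains dominated. Each step reduces the total size of the domains in the list. So the number of steps at a gate is at most $k$ times the initial length of the list, hence at most $kM$. A finished list has $O(m^k)$ entries, so a gate has $O(m^{2k})$ candidates. This gives the time bound.

*Construction with feedback.* Maintain sets of terms $Y(g^t)$, initially empty. Regard $g^t$ as listing $(\emptyset,0)$ and all $(\sigma,1)$ with $\sigma\in Y(g^t)$. Apply the following rules as long as one of them adds a term:

1. Add $\sigma$ to $Y(g^t)$ if $(\sigma,1)$ is a candidate of $g^t$.
2. Copy a term from $Y(g^t)$ to $Y(g^{t'})$, where $t'>t$ if the circuit starts at $0$ and $t'<t$ if it starts at $1$.
3. (Sunflower step.) Add to $Y(g^t)$ the core of a sunflower contained in it.

There are at most $s(s+1)M$ sunflower steps. In the final list of $g^t$, keep $(\emptyset,0)$ and the entries $(\sigma,1)$ with $\sigma$ minimal in $Y(g^t)$. Every candidate is dominated.

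Suppose the domains listed at the copies of $g$ are not $m$-sparse. Then their terms contain a sunflower, each member of which is minimal in some $Y(g^t)$. By rule 2 these $p$ sets are nested. The largest contains the whole sunflower, and so by rule 3 contains its core. But one member of the sunflower is minimal in that set, a contradiction.

*The output.* In both constructions there are at most $k(s+1)^2M$ sunflower steps. Color the states independently and uniformly from $\Gamma$. Call the coloring $y$ *bad* if, for some sunflower step, it extends the core but none of the $p$ members. Given that $y$ extends the core, it extends the members independently, each with probability at least $b^{-k}$. By (1), $y$ is bad with probability less than $b^{-k}$. Any given term is extended with probability at least $b^{-k}$. Hence every term extends to a coloring that is not bad.

Let $D_y$ be the set of input rows $f$ with $y(f)\in B$. It is unmatched, since $y$ would carry a match into $B$. If $y$ is not bad, then every entry $(\sigma,a)$ ever created at a gate $g$ satisfies

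$$\sigma\subseteq y\quad\Longrightarrow\quad g(D_y)\ge a .$$

This follows by induction on the order of creation. It is immediate for inputs, for constants, and for the entries $(\emptyset,0)$ at Boolean gates. For other candidates it follows because the gate is nondecreasing. For rule 2 it follows because $g^{t'}\ge g^t$. For a sunflower step, if $y$ extends the core then it extends a member, whose value is at least the value given to the core.

Now take any entry $(\sigma,a)$ of the output, and extend $\sigma$ to a coloring $y$ that is not bad. The output on $D_y$ is at least $a$. By soundness it is below $\theta$. So $a<\theta$. ∎

### A.5 Shallow sentences

Real gates allow a sentence to be made shallow with only a constant factor in size.

**Lemma 5** *A sentence with $\ell$ leaves is computed by a monotone circuit that is a tree of size $O(\ell)$ and depth at most $4\log_2\ell$.*

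**Proof.** The case $\ell=1$ is trivial. Otherwise, follow the larger input from the root to a leaf, and write the sentence as

$$\psi_1\circ_1\big(\psi_2\circ_2(\cdots(\psi_{n-1}\circ_{n-1}\psi_n)\cdots)\big).$$

Here $\psi_n$ is a leaf, and each $\psi_i$ has $\ell_i\le\ell/2$ leaves. Put $\circ_n=\vee$. The sentence is true exactly when some true $\psi_i$ with $\circ_i=\vee$ precedes every false $\psi_j$ with $\circ_j=\wedge$.

At an $\vee$-position $i$, map true to $-i$ and false to $-(n+1)$, and take the maximum over these positions. At an $\wedge$-position $j$, map true to $n+1$ and false to $j$, and take the minimum over these positions, or $n+1$ if there are none. The sentence is true exactly when the maximum plus the minimum is positive. One further gate tests this. All these $O(n)$ gates are nondecreasing.

By Kraft's inequality, the binary trees for the maximum and minimum can place position $i$ at depth at most $\lceil\log_2(\ell/\ell_i)\rceil$. Then $\psi_i$ sits at depth at most $\log_2(\ell/\ell_i)+3\le4\log_2(\ell/\ell_i)$. Treat each $\psi_i$ recursively. The depths telescope to $4\log_2\ell$, and the sizes sum to $O(\ell)$. ∎

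### A.6 Theorem 3

In Part 2, unroll the circuit. In Part 3, replace the sentence by the tree of Lemma 5, which changes $s$ by a constant factor. Use the cluster version of Lemma 1 in Parts 1 and 2, and the branch version in Part 3.

**The family.** For each template in $\mathcal T$, take the summary of Lemma 4. Let $\mathcal D_g$ be the family of domains listed at gate $g$. In Part 2, let it be the family of domains listed at all copies of the same original gate. If $g$ is an input for $f$, add $\mathrm{st}(f)$ to $\mathcal D_g$. Each $\mathcal D_g$ is $2m$-sparse.

In Parts 1 and 2, let $N(g)$ consist of $g$ and its inputs. In Part 3, let $N(g)$ consist of the gates on the path from $g$ to the output, together with their inputs. Put into $\mathcal S$ every union of members of $\bigcup_{h\in N(g)}\mathcal D_h$ that has size at most $k$, along with all its subsets. Do this for every gate and every template.

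The family $\bigcup_{h\in N(g)}\mathcal D_h$ is $2m|N(g)|$-sparse. By Lemma 3, a gate contributes $O\big((m|N(g)|)^k\big)$ sets. In Parts 1 and 2, $|N(g)|\le3$, and in Part 2 the copies $g^1,\ldots,g^s$ all contribute the same sets. So $|\mathcal S|=O(s\log^ks)$. In Part 1 the unions can be listed in polylogarithmic time per gate, since each is a union of at most $k$ members. In Part 3, $|N(g)|=O(\log s)$, so $|\mathcal S|=O(s\log^{2k}s)$.

**The family covers.** Suppose the circuit accepts a kernel diagnosis $A$ that $\mathcal S$ does not cover. Let $E=\mathrm{st}(A)$ and $\mathcal B=\{U\in\mathcal S:U\subseteq E\}$. Then $|E|\le k$, and $(A,\mathcal B)$ meets the hypotheses of Lemma 1. Take its template from $\mathcal T$, the corresponding sets $F(U)$, and the summary built for that template.

Let $U_g$ be the union of the members of $\mathcal D_g$ that lie inside $E$, and let $W_g=\bigcup_{h\in N(g)}U_h$. By construction $W_g\in\mathcal B$. If $g_i$ is an input of $g$, then

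$$U_{g_i}\subseteq W_g\cap W_{g_i}.\tag{2}$$

Moreover, going from $W_g$ to $W_{g_i}$ is a move. This needs checking only in Part 3, where it follows from $N(g)\subseteq N(g_i)$.

*Claim.* For every gate $g$ and every $\rho\in F(W_g)$, some entry $(\sigma,a)$ of $g$ has $\sigma\subseteq\rho$ and $a\ge g(A)$.

The proof is by induction on the gates. Since candidates are dominated by entries, it is enough to find a candidate with these two properties.

For a constant, or an input for a row outside $A$, take the candidate with the empty term. For an input for $f\in A$, we have $\mathrm{st}(f)\subseteq W_g$. So $\rho(f)\in B$ by (i), and $(\rho|_{\mathrm{st}(f)},1)$ is a candidate.

Let $g=\varphi(g_1,g_2)$; a unary gate is handled in the same way. By (ii), choose $\rho_i\in F(W_{g_i})$ that agrees with $\rho$ on $W_g\cap W_{g_i}$. By induction, $g_i$ has an entry $(\sigma_i,a_i)$ with $\sigma_i\subseteq\rho_i$ and $a_i\ge g_i(A)$. The domain of $\sigma_i$ belongs to $\mathcal D_{g_i}$ and lies inside $E$, so it lies inside $U_{g_i}$. By (2), $\sigma_i\subseteq\rho$. Therefore $\sigma_1\cup\sigma_2$ is a term contained in $\rho$. It gives a candidate of value $\varphi(a_1,a_2)\ge g(A)$. This proves the claim.

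Apply the claim to the output gate, for which $F(W_g)$ is nonempty. Since $A$ is accepted, the output has an entry of value at least $\theta$. This contradicts the definition of a summary. ∎

### A.7 The corollaries

**Corollary 1.** The upper bounds and the algorithm come from Theorems 1 and 2. For the lower bounds, Theorem 3 gives $\tau=O(s\log^ks)$. Either $s>\tau$ or $\log s\le\log\tau$, and in both cases $s=\Omega(\tau/\log^k\tau)$. The same reasoning applies to $\beta$. ∎

**Corollary 2.** Replace the body of each justification by a conjunction, and each node by the disjunction of its bodies, including the input if the node is an assumption. This gives a feedback circuit of linear size, starting at $0$, for $\Delta(\neg\delta)$. Its dual starts at $1$ and computes $\Lambda_D$, so Corollary 1 applies. Conversely, dualize the circuit of Theorem 1 and write at most two justifications for each gate. ∎

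**Corollary 3.** In a DNNF for $\Lambda_D$, replace each literal $\neg z_f$ by **true**. By decomposability, each product in the expansion of the DNNF is a consistent implicant of $\Lambda_D$, unless it contains **false**. Since $\Lambda_D$ is monotone, the product remains an implicant when its negative literals are deleted. The result is therefore an $\wedge/\vee$ circuit for $\Lambda_D$, and Corollary 1 gives the lower bound. The upper bound is Theorem 1.

To compile a circuit, discard the rows it does not read, which occur in no kernel diagnosis. Then apply Theorem 3 and Theorem 1. ∎

**Corollary 4.** A match uses one row of each table, and these rows determine the match. So matches correspond one-to-one to kernel diagnoses. By the proof of Theorem 1, the expansion of the circuit of an optimal cluster cover contains each match at least once, and at most once per plan. That expansion uses only the laws of a commutative semiring. Reading $(\vee,\wedge)$ as $(\max,\times)$, $(\min,+)$ or $(+,\times)$ gives the upper bounds.

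For the lower bounds, give row $f$ the weight $z_f$ in the first and third problems. An approximation is then positive exactly on the matched sets, so a suitable threshold computes $\Lambda_D$. In the second problem, use the weight $1-z_f$, so that an approximation is zero exactly on the matched sets. Negating all gate values replaces $\varphi(a,b)$ by the nondecreasing function $-\varphi(-a,-b)$ and the inputs by $z_f-1$. Threshold $0$ then computes $\Lambda_D$. A gate defined only on nonnegative arguments is first extended by truncating its arguments at zero. Corollary 1 applies in each case. ∎

## References

[Abo Khamis *et al.*, 2017] M. Abo Khamis, H. Q. Ngo, and D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*.

[Alon and Boppana, 1987] N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.

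[Atserias *et al.*, 2007] A. Atserias, A. Bulatov, and V. Dalmau. On the power of k-consistency. *ICALP*.

[Bárány *et al.*, 2014] V. Bárány, G. Gottlob, and M. Otto. Querying the guarded fragment. *Logical Methods in Computer Science* 10(2).

[Berkholz and Vinall-Smeeth, 2025] C. Berkholz and H. Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438.

[Darwiche, 1993] A. Darwiche. Argument calculus and networks. *UAI*. arXiv:1303.1504.

[Darwiche, 2001a] A. Darwiche. Decomposable negation normal form. *Journal of the ACM* 48.

[Darwiche, 2001b] A. Darwiche. Recursive conditioning. *Artificial Intelligence* 126.

[Dechter and Mateescu, 2007] R. Dechter and R. Mateescu. AND/OR search spaces for graphical models. *Artificial Intelligence* 171.

[de Kleer, 1986] J. de Kleer. An assumption-based TMS. *Artificial Intelligence* 28.

[de Rezende and Vinyals, 2025] S. F. de Rezende and M. Vinyals. Lifting with colourful sunflowers. *CCC*.

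[Erdős and Rado, 1960] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.

[Fan *et al.*, 2024] A. Z. Fan, P. Koutris, and H. Zhao. Tight bounds of circuits for sum-product queries. *PODS*.

[Garg *et al.*, 2018] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*.

[Greco and Scarcello, 2017] G. Greco and F. Scarcello. The power of local consistency in conjunctive queries and constraint satisfaction problems. *SIAM Journal on Computing* 46.

[Komarath *et al.*, 2020] B. Komarath, A. Pandey, and C. S. Rahul. Graph homomorphism polynomials: Algorithms and complexity. arXiv:2011.04778.

[Lovett *et al.*, 2022] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. *ITCS*.

[Makhija and Gatterbauer, 2024] N. Makhija and W. Gatterbauer. Minimally factorizing the provenance of self-join free conjunctive queries. *PODS*.

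[Marx, 2013] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *Journal of the ACM* 60.

[Olteanu and Závodný, 2015] D. Olteanu and J. Závodný. Size bounds for factorised representations of query results. *ACM Transactions on Database Systems* 40.

[Pudlák, 1997] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62.

[Razborov, 1985] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady* 31.

[Strassen, 1969] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik* 13.
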